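\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,enumitem}
\usepackage[parfill]{parskip}
\newcommand{\sign}{{\rm sign}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cv}{{\rm cv}}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{center}
\textbf{Negative Powers and Robust Inference on Market (Non-)Efficiency\\
without Mixing, Symmetry or Finite Variances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\small\centerline{\bf Abstract}

Robust $t$-statistic tests of market efficiency can be based on covariances of returns with signed powers $|R_{t-h}|^s\sign(R_{t-h})$ of their lags. They have been justified for small $s>0$ and for stationary mixing returns that are symmetric or have finite variance. This paper asks what happens when the power is negative.

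For sufficiently negative $s$, the sampling error comes from the returns closest to zero. We show that, if the joint density of the sample is mildly smooth, these returns are nearly i.i.d.\ uniform and independent of everything else. The group estimators are therefore asymptotically symmetric stable, with a known index and observable scales. The $t$-test is then valid without stationarity, mixing, symmetry, finite variances or exogenous volatility.

The result is sharp. Over smooth martingale differences with a local moment of order $r\in(1,2]$, the test with power $s>-1$ is valid if and only if $s<-1/r$. For $s\ge-1/2$ it can fail even for conditionally Gaussian returns with bounded volatility. The valid tests detect autoregressive coefficients of larger order than $T^{-(1+s)}$, while no valid test detects those of order $T^{-(1-1/r)}$. In AR-GJR-GARCH(1,1) models with finite-variance innovations, every $s\in(-1,-1/2)$ gives confidence intervals that are valid uniformly over all volatility parameters with tail index at least one.}

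\section{Introduction}

Inference on the predictability of financial returns $R_t$ has to cope with three well-documented features of the data (see Cont, 2001):
\begin{enumerate}[label=(\roman*)]
\item Power-law tails, with a tail index $\zeta$ that is usually below 4 and may be below 2.
\item Asymmetry between gains and losses.
\item Volatility that is highly persistent and responds to past returns.
\end{enumerate}

Ibragimov, Pedersen and Skrobotov (2020) [IPS, henceforth] propose to measure departures from efficiency by
\begin{equation}\label{measure}
\Cov\big(R_{t+h},\psi_s(R_t)\big),\qquad \psi_s(x)=|x|^s\sign(x),
\end{equation}
and the corresponding correlations, with a small power $s>0$. They estimate the measure in $q$ groups of consecutive observations and apply the $t$-test of Ibragimov and M\"uller (2010) to the $q$ estimates. By a theorem of Bakirov and Sz\'ekely (2005), this test controls size whenever the estimates are asymptotically independent scale mixtures of normals.

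Each of (i)--(iii) limits this argument. IPS obtain Gaussian limits for $\zeta>2(1+s)$, which rules out infinite variances for every $s>0$. Below this bound the limits are stable, and they are known to be normal mixtures under symmetry (IPS, Example 2.3; Pedersen, 2020), which rules out (ii). Finally, the theory concerns a fixed stationary mixing process, whose volatility does not persist from one group to the next. Ibragimov, Kim and Skrobotov (2025) allow persistent volatility for the sign instrument $s=0$ of So and Shin (1999). They assume finite conditional variances and a volatility path that is asymptotically independent of the martingale driving the estimator.

In this paper we ask what happens if the power in \eqref{measure} is lowered past zero. This looks like a bad idea, since $\psi_s(R_t)$ then explodes at small returns and has infinite variance for $s\le-1/2$. However, these new heavy tails are of exactly the kind that the $t$-test tolerates. A smooth density is flat near the origin, however skewed it is elsewhere. Also, the exact value of a very small return has almost no effect on what happens later. Small returns thus supply symmetric noise that is independent of the volatility path, and for sufficiently negative $s$ this noise dominates.

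Our main result identifies exactly which powers give a valid test. We consider martingale differences with a mildly smooth joint density and a moment of order $r>1$ after small returns. Their law may change arbitrarily with the sample size $T$. For $s>-1$,
\begin{equation}\label{iff}
\text{the group $t$-test is valid over this class}\iff s<-\frac1{\min(r,2)}.
\end{equation}
For these powers we also obtain a self-normalized statistic with a known stable limit. The price is the rate of convergence $T^{-(1+s)}$. We show that this price is essentially unavoidable: as $s$ increases to $-1/r$, $r\le 2$, the exponent approaches the best one available to any valid test.

For GARCH(1,1) errors, including those with leverage effects, the results hold uniformly in the volatility parameters under any fixed lower bound on the tail index, for a suitable $s$. This covers integrated and nearly integrated volatility. In the standard GARCH(1,1) model with skewed finite-variance innovations, the boundary power $s=-1/2$ also works. It gives Gaussian limits for every $\zeta>1$ and loses only a factor $\sqrt{\log T}$ in the rate.

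The approach is related to two others that allow skewed data with infinite variance. The first is subsampling (Kokoszka and Wolf, 2004; Frederiksen, Matsui and Pedersen, 2026). It adapts to the tail index, but its justification uses a fixed stationary mixing process with regularly varying tails. The second, closest in spirit to ours, multiplies the data by simulated stable variables. It is due to Dehling, Denker and Woyczy\'nski (1990); see also Stoev and Taqqu (2007) and, for stationary GARCH processes, Taberner-Ortiz and Denker (2026). There the multipliers are independent of the data by construction. Here nothing is simulated: the multipliers $\psi_s(R_t)$ are part of the data and feed back into them, so their independence has to be proved. That sums of inverse powers of uniformly scattered points are stable is classical (see Zolotarev, 1986, Ch.~1). Within a fixed ARMA-GARCH model, self-weighting (Ling, 2007) gives root-$T$ estimators under conditions on the innovations. Theorem \ref{power} shows that this rate cannot be kept over the class considered here.

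Section \ref{sec2} develops the limit theory and proves validity. Section \ref{sec3} gives the converse and the bounds on power. Section \ref{sec4} treats GARCH models, and Section \ref{sec5} concludes. All proofs are in the Appendix.

\section{Inference on market (non-)efficiency with negative powers}\label{sec2}

\subsection{Autocovariances for negative powers of returns}

Fix a lag $h\ge1$ and a number of groups $q\ge1$. For each $T$, let $R=(R_1,\dots,R_T)$ be adapted to a filtration $(\F_t)$ and satisfy
\begin{equation}\label{model}
R_{t+h}=\mu+\phi R_t+e_{t+h},\qquad E(e_{t+h}\mid\F_{t+h-1})=0,\qquad t=1,\dots,T-h.
\end{equation}
Only conditional integrability of $e_{t+h}$ is required. Efficiency corresponds to $\phi=0$. The law of $R$ and the constants $\mu,\phi$ may depend on $T$, with $\mu,\phi$ bounded. Thus we work with sequences of data-generating processes (DGPs), as is needed for uniform results.

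Put $n=\lfloor T/q\rfloor$ and $J_j=\{(j-1)n+1,\dots,jn-h\}$. For $s>-1$, consider the group estimators
\begin{gather*}
\tilde\gamma_j=\frac1n\sum_{t\in J_j}R_{t+h}\psi_s(R_t),\qquad
\hat\gamma_j=\frac1n\sum_{t\in J_j}(R_{t+h}-\bar R_j)(\psi_s(R_t)-\bar\psi_j),\\
\hat\phi_j=\frac{n\tilde\gamma_j}{Q_j},\qquad Q_j=\sum_{t\in J_j}|R_t|^{1+s},
\end{gather*}
where $\bar R_j$ and $\bar\psi_j$ are the averages of $R_t$ and $\psi_s(R_t)$ over $(j-1)n<t\le jn$. Here $\hat\gamma_j$ is the group covariance of IPS and $\tilde\gamma_j$ is its uncentered version. The slope $\hat\phi_j$ is a scale-free substitute for the correlation, which is not defined when $\psi_s(R_t)$ has infinite variance. All three are governed by
\[
S_j=\sum_{t\in J_j}e_{t+h}\psi_s(R_t).
\]
For instance, $\hat\phi_j-\phi=S_j/Q_j$ when $\mu=0$.

If $R$ has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\mathbb R^T)$, let
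\[
\I(R)=4\int|\nabla\sqrt f|^2=\sum_{t=1}^TE\big[(\partial_t\log f(R))^2\big]
\]
be its Fisher information for location. Otherwise let $\I(R)=\infty$. For $r>1$, call a sequence of DGPs satisfying \eqref{model} \emph{$r$-regular} if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item $\I(R)=o(T^2)$.
\item There is a constant $K$ such that, for all $T$ and $x>0$,
\[
\sum_{t=1}^TP(|R_t|\le x)+\sum_{t=1}^{T-h}E\big[|e_{t+h}|^r\one\{|R_t|\le x\}\big]\le KTx.
\]
\item For each $j$,
\[
\lim_{L\to\infty}\liminf_{T\to\infty}P\big(|R_t|\le L/T\text{ and }|e_{t+h}|\ge1/L\text{ for some }t\in J_j\big)=1.
\]
\end{enumerate}
In all our examples $\I(R)=O(T)$, so (A1) leaves much room. Condition (A2) is a moment bound for the errors that follow small returns. Condition (A3) says that small returns occur with their usual frequency. An $r$-regular sequence is also $r'$-regular for $1<r'<r$. None of the conditions requires dependence to decay.

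\begin{example}\label{sv}\rm
Let $(m_t)$ be any martingale difference sequence and let $\sigma_t>0$ be predictable in the same filtration. Let $Z_t$ be i.i.d.\ standard normal and independent of that filtration, and put $R_t=m_t+\sigma_tZ_t$. The volatility may have breaks or long memory and may react in any way to past values of $m_t$. The $m_t$ may be skewed and heavy-tailed. Suppose that
\[
E\sigma_t^{-2},\qquad E(|m_t|+\sigma_t),\qquad E\big[(|m_{t+h}|^r+\sigma_{t+h}^r)/\sigma_t\big]
\]
are bounded in $t$ and $T$. Given the whole path $(m_t,\sigma_t)$, the returns are independent and normal. This gives (A2) and, by \eqref{convex} below, $\I(R)\le\sum_tE\sigma_t^{-2}$. Lemma \ref{suff}, with the path included in the initial $\sigma$-field, gives (A3). So the sequence is $r$-regular. In particular, every martingale difference sequence with bounded $r$th moments becomes $r$-regular when Gaussian white noise of any fixed variance is added.
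\end{example}

\subsection{Limit theory for the group estimators}

For $\epsilon>0$, let
\[
I=\{t:|R_t|\le\epsilon\},\qquad R_t^\epsilon=R_t\one\{|R_t|>\epsilon\},\qquad \G=\sigma(R_1^\epsilon,\dots,R_T^\epsilon).
\]
Thus $\G$ records the dates of the small returns and the values of all other returns, past and future. The next lemma takes the place of a mixing condition. It holds for every $T$ and does not use \eqref{model}.

\begin{lemma}\label{flat}
On an extension of the probability space there are i.i.d.\ variables $U_1,\dots,U_T$, uniform on $[-1,1]$ and independent of $\G$, such that
\[
P(R_t=\epsilon U_t\text{ for all }t\in I)\ge1-\epsilon\sqrt{\I(R)}.
\]
\end{lemma}

By (A1), we can choose $\epsilon=\epsilon_T$ with
\begin{equation}\label{window}
T\epsilon\to\infty,\qquad\epsilon^2\big(T+\I(R)\big)\to0.
\end{equation}
If $\I(R)=O(T)$, one may take $\epsilon=T^{-3/4}$. For $-1<s<-1/2$, put $a=-1/s\in(1,2)$. Let $\eta$ be symmetric $a$-stable with
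\[
Ee^{iu\eta}=\exp\{-\Gamma(1-a)\cos(\pi a/2)|u|^a\},
\]
and define
\[
w_t=R_{t+h}^\epsilon-\mu,\qquad\Lambda_j=\Big(\frac1\epsilon\sum_{t\in J_j\cap I}|w_t|^a\Big)^{1/a}.
\]

\begin{thm}\label{stable}
Let $1<r\le2$ and $-1<s<-1/r$. Consider an $r$-regular sequence, and let $\epsilon$ satisfy \eqref{window}. On an extension of the probability space there are i.i.d.\ copies $\eta_1,\dots,\eta_q$ of $\eta$, independent of $\G$, such that
\[
S_j=\Lambda_j\big(\eta_j+o_p(1)\big),\qquad j=1,\dots,q.
\]
The scales $\Lambda_j$ are $\G$-measurable, and both $\Lambda_j/T^{1/a}$ and $T^{1/a}/\Lambda_j$ are $O_p(1)$.
\end{thm}

\begin{rem}\rm
The normalized scales need not converge, and they may be random and dependent across groups. When $\mu$ is known they are observable. Taking $q=1$, $\mu=0$ and $z$ with $P(|\eta|>z)=\tilde\alpha$, the interval $\hat\phi_1\pm z\Lambda_1/Q_1$ has asymptotic coverage exactly $1-\tilde\alpha$. The index $a$ is chosen by the user and is not a feature of the data.
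\end{rem}

\subsection{Robust $t$-statistic inference}

The $t$-statistic approach needs neither a window $\epsilon$ nor stable quantiles. For $x\in\mathbb R^q$, $q\ge2$, let
\[
t(x)=\frac{\sqrt q\,\bar x}{\sqrt{(q-1)^{-1}\sum_j(x_j-\bar x)^2}},
\]
and let $\cv=\cv(q,\tilde\alpha)$ be the $1-\tilde\alpha/2$ quantile of Student's distribution with $q-1$ degrees of freedom. In all statements about the $t$-test, $q\ge2$ and $0<\tilde\alpha\le0.083$.

\begin{thm}\label{valid}
Let $1<r\le2$ and $-1<s<-1/r$. Along every $r$-regular sequence,
\begin{equation}\label{size}
\limsup_{T\to\infty}P\big(|t(X_1,\dots,X_q)|>\cv\big)\le\tilde\alpha
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $X_j=\tilde\gamma_j$ and $\mu=\phi=0$;
\item $X_j=\hat\phi_j-\phi$ and $\mu=0$;
\item $X_j=\hat\gamma_j$, $\phi=0$, $\mu$ is unknown, and $\sum_{t\le T}E|R_t|^r=O(T)$.
\end{enumerate}
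\end{thm}

Case (c) is the covariance test of IPS, changed only in the sign of the power. Case (b) gives confidence intervals for $\phi$ by inversion.

\begin{rem}\rm
The theorem concerns continuously distributed returns. It relies on returns of size about $1/T$, so it does not apply to series with exact zeros or coarse rounding. The proof bounds the main remainder, relative to the leading term, by $(T\epsilon)^{1/r+s}$. This bound decreases slowly when $s$ is close to $-1/r$.
\end{rem}

\section{Size and power properties}\label{sec3}

\subsection{Size properties}

The restriction on $s$ in Theorem \ref{valid} cannot be relaxed. There are two separate obstacles: volatility feedback and rare large shocks.

\begin{thm}\label{fail}
Let $X_j$ be any one of $\tilde\gamma_j$, $\hat\phi_j$, $\hat\gamma_j$.
\begin{enumerate}[label=(\alph*)]
\item Let $s\ge-1/2$. There is a sequence of DGPs $R_t=\sigma_tZ_t$, with i.i.d.\ standard normal $Z_t$ and predictable $\sigma_t\in[1/2,2]$, that is $r$-regular for every $r>1$ and for which
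\[
\limsup_{T\to\infty}P(|t(X)|>\cv)>\tilde\alpha.
\]
For $s>0$, this also holds when $X_j$ is the group correlation of IPS.
\item Let $1<r<2$, $-1/r\le s<-1/2$ and $\delta>0$. There is an $r$-regular sequence for which
\[
\liminf_{T\to\infty}P(|t(X)|>\cv)\ge1-\delta.
\]
\end{enumerate}
In both parts $\mu=\phi=0$, $\I(R)=O(T)$ and $\sum_tE|R_t|^r=O(T)$.
\end{thm}

Theorems \ref{valid} and \ref{fail} together give \eqref{iff}.

\begin{cor}
Let $r>1$ and $s>-1$. In each of the cases (a)--(c) of Theorem \ref{valid}, inequality \eqref{size} holds along all $r$-regular sequences if and only if $s<-1/\min(r,2)$.
\end{cor}

\begin{rem}\rm
Part (a) does not conflict with IPS, whose DGP is fixed and mixing. In the example, volatility changes once, in response to a noisy signal of past serial dependence. The example shows that no moment assumption can move the threshold above $-1/2$. It does not show that the distortion is large for empirically relevant models.
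\end{rem}

\subsection{Power properties}

\begin{thm}\label{power}
Let $1<r\le2$.
\begin{enumerate}[label=(\alph*)]
\item If $-1<s<-1/r$, then $\hat\phi_j-\phi=O_p(T^{-(1+s)})$ along every $r$-regular sequence with $\mu=0$. Hence the test based on $t(\hat\phi_1,\dots,\hat\phi_q)$ rejects with probability tending to one if $T^{1+s}|\phi|\to\infty$.
\item Consider any sequence of tests, possibly randomized, whose rejection probability has limit superior at most $\tilde\alpha$ along every $r$-regular sequence with $\mu=\phi=0$. Then the same bound holds under
\begin{equation}\label{gar}
R_t=\phi R_{t-h}+Z_t,\qquad Z_t\text{ i.i.d. }N(0,1),\qquad R_t=0\text{ for }t\le0,
\end{equation}
whenever $\phi=O(T^{-(1-1/r)})$.
\end{enumerate}
\end{thm}

Since $1+s\uparrow1-1/r$ as $s\uparrow-1/r$, negative powers detect every polynomial order of $\phi$ that a valid test can detect. Part (b) adapts the contamination argument used for the mean of a heavy-tailed sample (Bahadur and Savage, 1956; Devroye et al., 2016).

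\section{Illustration: Revisiting the AR-GARCH model}\label{sec4}

The simulations of IPS use an autoregression with ARCH errors and skewed innovations. We consider the more general stationary model with the volatility equation of Glosten, Jagannathan and Runkle (1993):
\begin{equation}\label{garch}
R_t=\phi R_{t-h}+e_t,\qquad e_t=\sigma_tZ_t,\qquad\sigma_{t+1}^2=\omega+A(Z_t)\sigma_t^2.
\end{equation}
Here $A(z)=\beta+\alpha(z)z^2$, with $\alpha(z)=\alpha_+$ for $z>0$ and $\alpha(z)=\alpha_-$ otherwise. The $Z_t$ are i.i.d.\ copies of a variable $Z$ with a fixed positive $C^1$ density $g$. For some $r_0\in(1,2]$, we assume
\begin{equation}\label{innov}
EZ=0,\qquad E|Z|^{r_0}<\infty,\qquad\int(1+z^2)\frac{g'(z)^2}{g(z)}\,dz<\infty.
\end{equation}
The normal and skewed $t$ densities used by IPS satisfy \eqref{innov} with $r_0=2$.

Fix $\bar\phi<1$ and $\zeta_0\in(0,r_0]$. Let $\Theta(\zeta_0)$ be the set of all parameters with
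\[
|\phi|\le\bar\phi,\qquad\omega>0,\qquad\alpha_\pm\ge0,\qquad0\le\beta<1,\qquad EA(Z)^{\zeta_0/2}\le1.
\]
When Kesten's equation $EA(Z)^{\zeta/2}=1$ has a positive solution $\zeta$, the last condition says that $\zeta\ge\zeta_0$. The set is not compact. In particular $\beta$ may tend to one, as in the diffusion limits of Nelson (1990), so that volatility may persist over the whole sample.

\begin{thm}\label{unif}
Let $-1<s<-1/\min(r_0,1+\zeta_0)$. Then
\begin{equation}\label{usize}
\limsup_{T\to\infty}\sup_{\Theta(\zeta_0)}P\big(|t(\hat\phi_1-\phi,\dots,\hat\phi_q-\phi)|>\cv\big)\le\tilde\alpha,
\end{equation}
and $\hat\phi_j-\phi=O_p(T^{-(1+s)})$ uniformly over $\Theta(\zeta_0)$.
\end{thm}

With finite-variance innovations, any $s\in(-1,-1/2)$ therefore covers all $\zeta\ge1$, and no tail index has to be estimated. Powers closer to $-1$ cover returns without a finite mean and innovations without a finite variance. The quantity $1+\zeta_0$ appears because a small return has probability of order $1/\sigma_t$ when volatility is high. Condition (A2) thus involves only $E\sigma_t^{r-1}$.

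The feedback in Theorem \ref{fail}(a) uses the signs of past returns. Standard GARCH volatility ignores them, and then the boundary power can be used.

\begin{thm}\label{half}
Let $r_0=2$, $1<\zeta_0\le2$ and $s=-1/2$. Then $\hat\phi_j-\phi=O_p(\sqrt{\log T/T})$ uniformly over $\Theta(\zeta_0)$. Let $\Theta_0$ be the subset of $\Theta(\zeta_0)$ where $\phi=0$ and $\alpha_+=\alpha_-$. Then \eqref{usize} holds with the supremum taken over $\Theta_0$. Moreover, for $q\ge1$ and along every sequence in $\Theta_0$,
\[
(S_j/V_j)_{j\le q}\to_dN(0,I_q),\qquad\text{where }V_j^2=\sum_{t\in J_j}\frac{R_{t+h}^2}{|R_t|}.
\]
\end{thm}

Formally, $\zeta>1$ is the condition $\zeta>2(1+s)$ of IPS at $s=-1/2$. No symmetry of the innovations is needed.

\section{Conclusion and suggestions for further research}\label{sec5}

Continuing the signed power measures to negative powers changes the source of their sampling error from the largest returns to the smallest. Below the threshold $-1/\min(r,2)$, smoothness of the joint density replaces stationarity, mixing, symmetry and exogeneity of volatility in the justification of the group $t$-test. At and above the threshold it does not.

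The results on size are asymptotic, and we have not studied finite-sample performance. It would be useful to do so and to adapt the method to rounded prices. It also remains to decide whether the size statement of Theorem \ref{half} holds for $\alpha_+\ne\alpha_-$. Finally, the instrument $\psi_s(|R_t|-c)$, with $c>0$, may lead to analogous procedures for volatility clustering.

\section*{References}
{\small
Bahadur, R. R. and Savage, L. J. (1956), `The nonexistence of certain statistical procedures in nonparametric problems', \emph{Annals of Mathematical Statistics} \textbf{27}, 1115--1122.

von Bahr, B. and Esseen, C.-G. (1965), `Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$', \emph{Annals of Mathematical Statistics} \textbf{36}, 299--303.

Bakirov, N. K. and Sz\'ekely, G. J. (2005), `Student's $t$-test for Gaussian scale mixtures', \emph{Zapiski Nauchnykh Seminarov POMI} \textbf{328}, 5--19.

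Cont, R. (2001), `Empirical properties of asset returns: stylized facts and statistical issues', \emph{Quantitative Finance} \textbf{1}, 223--236.

Dehling, H., Denker, M. and Woyczy\'nski, W. A. (1990), `Resampling $U$-statistics using $p$-stable laws', \emph{Journal of Multivariate Analysis} \textbf{34}, 1--13.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016), `Sub-Gaussian mean estimators', \emph{Annals of Statistics} \textbf{44}, 2695--2725.

Frederiksen, J. F., Matsui, M. and Pedersen, R. S. (2026), `Heavy tails and predictive ability testing', arXiv:2605.16866.

Glosten, L. R., Jagannathan, R. and Runkle, D. E. (1993), `On the relation between the expected value and the volatility of the nominal excess return on stocks', \emph{Journal of Finance} \textbf{48}, 1779--1801.

Ibragimov, R., Kim, J. and Skrobotov, A. (2025), `Robust Cauchy-based methods for predictive regressions', arXiv:2511.09249.

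Ibragimov, R. and M\"uller, U. K. (2010), `$t$-statistic based correlation and heterogeneity robust inference', \emph{Journal of Business and Economic Statistics} \textbf{28}, 453--468.

Ibragimov, R., Pedersen, R. S. and Skrobotov, A. (2020), `New approaches to robust inference on market (non-)efficiency, volatility clustering and nonlinear dependence', arXiv:2006.01212.

Kokoszka, P. and Wolf, M. (2004), `Subsampling the mean of heavy-tailed dependent observations', \emph{Journal of Time Series Analysis} \textbf{25}, 217--234.

Ling, S. (2007), `Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models', \emph{Journal of Econometrics} \textbf{140}, 849--873.

Nelson, D. B. (1990), `ARCH models as diffusion approximations', \emph{Journal of Econometrics} \textbf{45}, 7--38.

Pedersen, R. S. (2020), `Robust inference in conditionally heteroskedastic autoregressions', \emph{Econometric Reviews} \textbf{39}, 244--259.

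Samorodnitsky, G. and Taqqu, M. S. (1994), \emph{Stable Non-Gaussian Random Processes}, Chapman and Hall.

So, B. S. and Shin, D. W. (1999), `Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals', \emph{Econometric Theory} \textbf{15}, 165--176.

Stoev, S. A. and Taqqu, M. S. (2007), `Limit theorems for sums of heavy-tailed variables with random dependent weights', \emph{Methodology and Computing in Applied Probability} \textbf{9}, 55--87.

Taberner-Ortiz, M. and Denker, M. (2026), `Remarks on stationary GARCH processes under heavy tail distributions', arXiv:2602.22929.

Zolotarev, V. M. (1986), \emph{One-Dimensional Stable Distributions}, American Mathematical Society.
}

\appendix
\bigskip
\begin{center}{\Large Appendix}\end{center}

\section{Auxiliary results}

Below, $C$ denotes constants that do not depend on $T$. We use four known facts.
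\begin{enumerate}[label=(F\arabic*)]
\item For martingale differences $d_t$ and $1\le r\le2$, $E|\sum d_t|^r\le2\sum E|d_t|^r$ (von Bahr and Esseen, 1965).
\item If $x_1,\dots,x_q$ are independent centered normal variables with arbitrary positive variances, then $P(|t(x)|>\cv(q,\alpha'))\le\alpha'$ for $\alpha'\le2\Phi(-\sqrt3)=0.08326\ldots$ (Bakirov and Sz\'ekely, 2005; Ibragimov and M\"uller, 2010, Thm.~1).
\item The variable $\eta$ is a scale mixture of centered normals (Samorodnitsky and Taqqu, 1994, Sec.~1.3). Also, $P(|\eta|>x)=x^{-a}(1+O(x^{-a}))$ as $x\to\infty$ (Zolotarev, 1986, Sec.~2.5).
\item Fisher information is convex. If $(R,Y)$ has a positive density $F(x,y)$ with respect to $dx\,\nu(dy)$ that is locally Lipschitz in $x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{convex}
\I(R)\le E|\nabla_x\log F(R,Y)|^2.
\end{equation}
\end{enumerate}

\begin{lemma}\label{tlemma}
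Let $\eta_1,\dots,\eta_q$ be i.i.d.\ copies of $\eta$ or of a standard normal variable. Let $(v_1,\dots,v_q)$ be independent of them, with all $v_j>0$ with probability tending to one. If $X_j=v_j(\eta_j+\delta_j)$ and $\delta_j\to_p0$, then \eqref{size} holds.
\end{lemma}

{\bf Proof:} The statistic $|t(x)|$ is a strictly increasing function of $\ell(x)=|\sum_jx_j|/\|x\|$. Put $X_j^0=v_j\eta_j$. Then
\[
|\ell(X)-\ell(X^0)|\le2\sqrt q\,\frac{\|X-X^0\|}{\|X^0\|}\le2\sqrt q\max_j\Big|\frac{\delta_j}{\eta_j}\Big|\to_p0.
\]
So, for $\tilde\alpha<\alpha'\le0.0832$,
\[
P(|t(X)|>\cv(q,\tilde\alpha))\le P(|t(X^0)|>\cv(q,\alpha'))+o(1).
\]
Condition on the $v_j$ and on the mixing variables in (F3). By (F2), the right side is at most $\alpha'+o(1)$. Let $\alpha'\downarrow\tilde\alpha$. $\square$

\begin{lemma}\label{suff}
In addition to \eqref{model}, let $R_t=m_t+\sigma_tZ_t$, where $m_t$ and $\sigma_t$ are predictable for some filtration $(\mathcal H_t)$. Let $Z_t$ be $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$, with a fixed positive, bounded and continuous density $g$. Suppose there are $\mathcal H_{t-1}$-measurable $b_t$ with $0<b_t\le\min(\sigma_t,\sigma_{t+h})$ and
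\[
\lim_{M\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t\le T-h}P(|m_t|+\sigma_t+1/b_t>M)=0.
\]
Then (A3) holds.
\end{lemma}

{\bf Proof:} Call $t$ good if $|m_t|+\sigma_t+1/b_t\le M$. By Markov's inequality, the probability that $J_j$ has fewer than $n/2$ good dates is eventually as small as we wish if $M$ is large.

Goodness is predictable. At a good date, $P(|R_t|\le L/T\mid\mathcal H_{t-1})\ge c_ML/T$ for $T\ge L$, where $c_M>0$. So the probability that there are at least $n/2$ good dates and none has $|R_t|\le L/T$ is at most $\exp(-c_MLn/(2T))$.

Let $\tau$ be the first good date in $J_j$ with $|R_\tau|\le L/T$. The event $\{\tau=t\}$ belongs to $\mathcal H_{t+h-1}$. On it, the conditional density of $e_{t+h}$ is at most $M\|g\|_\infty$. Hence $P(\tau\text{ exists},\ |e_{\tau+h}|<1/L)\le2M\|g\|_\infty/L$. Let $T$, $L$ and $M$ tend to infinity, in this order. $\square$

\section{Proofs for Section \ref{sec2}}

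{\bf Proof of Lemma \ref{flat}:} Assume $\I(R)<\infty$ and put $u=\sqrt f$. For a function $k$ on $\mathbb R^T$, let $\Pi k(x)$ be its average when the coordinates with $|x_t|\le\epsilon$ range over $[-\epsilon,\epsilon]$ and the others are held fixed. The operator $\Pi$ is a contraction in $L^1$ and in $L^2$. The function $\Pi f$ is the density of the vector obtained from $R$ by replacing its small coordinates by independent uniform variables on $[-\epsilon,\epsilon]$.

The Poincar\'e inequality on a cube of side $2\epsilon$ holds with the constant $(2\epsilon/\pi)^2$ in every dimension. Apply it for each set of small coordinates and almost every value of the remaining ones. Integrating and summing gives
\[
\|u-\Pi u\|_2\le\frac{2\epsilon}\pi\|\nabla u\|_2=\frac\epsilon\pi\sqrt{\I(R)}.
\]
Hence $\|f-(\Pi u)^2\|_1\le\|u-\Pi u\|_2\|u+\Pi u\|_2\le2\epsilon\sqrt{\I(R)}/\pi$. Since $\Pi$ fixes $(\Pi u)^2$, the same bound holds for $\|\Pi f-(\Pi u)^2\|_1$. Therefore
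\[
\tfrac12\|f-\Pi f\|_1\le\epsilon\sqrt{\I(R)}.
\]
The censored vector $R^\epsilon$ has the same law under $f$ and $\Pi f$. So the left side is the mean total variation distance between the two conditional laws given $R^\epsilon$. Couple these conditional laws maximally. We obtain $R^*$ with density $\Pi f$, with the same censored vector as $R$, and with $P(R^*\ne R)\le\epsilon\sqrt{\I(R)}$. Put $U_t=R_t^*/\epsilon$ for $t\in I$, and use new independent uniform variables for $t\notin I$. $\square$

From now on $\epsilon$ satisfies \eqref{window}, and $\Omega_T$ is the event in Lemma \ref{flat}. Thus $P(\Omega_T)\to1$. For $t\in I$,
\begin{equation}\label{ew}
|e_{t+h}-w_t|=|R_{t+h}\one\{t+h\in I\}-\phi R_t|\le C\epsilon.
\end{equation}
By (A2), for large $T$,
\begin{equation}\label{wmom}
E\sum_{t\in J_j\cap I}(1+|w_t|^r)\le CT\epsilon,
\end{equation}
where $C$ depends only on $K$ and $r$.

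\begin{lemma}\label{count}
Let $\mathcal N_j(L)=\{t\in J_j\cap I:|w_t|\ge1/(2L)\}$. Along an $r$-regular sequence,
\[
\lim_{L\to\infty}\liminf_{T\to\infty}P\big(|\mathcal N_j(L)|>T\epsilon/L^2\big)=1.
\]
Also, for $s>-1$, the $\G$-measurable sum $Q_j^0=\sum_{t\in J_j\setminus I}|R_t|^{1+s}$ satisfies $T/Q_j^0=O_p(1)$ and $Q_j/Q_j^0\to_p1$.
\end{lemma}

{\bf Proof:} Fix $L$ and let $T$ be large. If $\Omega_T$ and the event in (A3) occur, then by \eqref{ew} some $t\in\mathcal N_j(L)$ has $|U_t|\le L/(T\epsilon)$. Given $\G$, this has probability at most $|\mathcal N_j(L)|L/(T\epsilon)$, which is at most $1/L$ when $|\mathcal N_j(L)|\le T\epsilon/L^2$. The first claim follows.

By (A2), for fixed $x>0$ and large $T$, at least $n/2$ dates in $J_j$ have $|R_t|>x$ with probability at least $1-Cx$. In that case $Q_j^0\ge x^{1+s}n/2$. Finally, $0\le Q_j-Q_j^0\le|I|=O_p(T\epsilon)=o_p(T)$. $\square$

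{\bf Proof of Theorem \ref{stable}:} Since $a<r$, \eqref{wmom} gives
\begin{equation}\label{lam}
E\Lambda_j^a\le CT.
\end{equation}
Also $\Lambda_j^a\ge(2L)^{-a}|\mathcal N_j(L)|/\epsilon$, so Lemma \ref{count} gives $T/\Lambda_j^a=O_p(1)$.

Let $G(x)=P(|\eta|>x)$ and $H(u)=\sign(u)G^{-1}(|u|)$ for $0<|u|\le1$. Then $H(U_t)$ has the law of $\eta$. By (F3), $G(x)^{-1/a}-x=O(x^{1-a})$ as $x\to\infty$. Since $a>1$, the odd function $\psi_s-H$ is bounded on $[-1,1]\setminus\{0\}$. On $\Omega_T$,
\begin{align*}
S_j={}&\epsilon^s\sum_{t\in J_j\cap I}w_tH(U_t)+\epsilon^s\sum_{t\in J_j\cap I}w_t(\psi_s-H)(U_t)\\
&+\epsilon^s\sum_{t\in J_j\cap I}(e_{t+h}-w_t)\psi_s(U_t)+\sum_{t\in J_j\setminus I}e_{t+h}\psi_s(R_t)\\
={}&D_{0j}+D_{1j}+D_{2j}+D_{3j}.
\end{align*}
Given $\G$, the set $I$ and the weights $w_t$ are fixed, and different groups involve different $U_t$. By stability, $\eta_j=D_{0j}/\Lambda_j$ are conditionally i.i.d.\ copies of $\eta$; if $\Lambda_j=0$, take a new independent copy. Hence they are independent of $\G$. It remains to show that the other three terms are $o_p(T^{1/a})$.

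Put $b=r/a>1$. Applying (F1) conditionally on $\G$, and then \eqref{wmom},
\[
E|D_{1j}|^r\le CT\epsilon^{1-b}=CT^b(T\epsilon)^{1-b}=o(T^{r/a}).
\]
By \eqref{ew}, \eqref{wmom} and $E|U_t|^s<\infty$,
\[
E|D_{2j}|\le C\epsilon^{1+s}T\epsilon=o(T^{1/2}).
\]
The summands $e_{t+h}\psi_s(R_t)\one\{|R_t|>\epsilon\}$ of $D_{3j}$ are martingale differences with respect to $(\F_{t+h})$. Moreover,
\[
|y|^{-b}\one\{|y|>\epsilon\}\le b\int_\epsilon^\infty x^{-b-1}\one\{|y|\le x\}\,dx.
\]
So (F1) and (A2) give
\[
E|D_{3j}|^r\le2bKT\int_\epsilon^\infty x^{-b}\,dx=CT\epsilon^{1-b}=o(T^{r/a}).\qquad\square
\]

{\bf Proof of Theorem \ref{valid}:} In case (a), $\tilde\gamma_j=S_j/n$, and Lemma \ref{tlemma} applies with $v_j=\Lambda_j/n$. In case (b), $\hat\phi_j-\phi=S_j/Q_j$. By Lemma \ref{count}, Lemma \ref{tlemma} applies with $v_j=\Lambda_j/Q_j^0$.

In case (c), put $\bar e_j=\bar R_j-\mu$. Then
\begin{equation}\label{center}
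n\hat\gamma_j=S_j-\bar e_j\sum_{t\in J_j}\psi_s(R_t)-\bar\psi_j\sum_{t\in J_j}e_{t+h}+(n-h)\bar e_j\bar\psi_j.
\end{equation}
By (F1) and the moment assumption, $n\bar e_j$ and $\sum_{J_j}e_{t+h}$ are $O_p(T^{1/r})$. By (A2),
\[
\sum_{t\le T}E|\psi_s(R_t)|\le T+\int_1^\infty KTy^{-a}\,dy=O(T).
\]
Hence $n\hat\gamma_j-S_j=O_p(T^{1/r})=o_p(T^{1/a})$, and we conclude as in (a). $\square$

\section{Proofs for Section \ref{sec3}}

{\bf Proof of Theorem \ref{fail}(a):}

\emph{Construction.} It suffices to consider $T=2qm$; for other $T$, take $R_t=Z_t$. Let $B_1,\dots,B_{q-1}$ be the first $q-1$ groups, and let $B_q,B_{q+1}$ be the two halves of the last group. Put
\[
\begin{array}{lll}
\kappa^2=E\psi_s(Z_1)^2,&\chi(x)=\tanh x,&\text{if }s>-1/2,\\[3pt]
\kappa^2=\sqrt{2/\pi}\,\log T,&\chi(x)=x\max(|x|,T^{-1/2})^{-3/2},&\text{if }s=-1/2.
\end{array}
\]
For a function $k$, let
\[
W_i(k)=(\kappa^2|B_i|)^{-1/2}\sum_{t,\,t+h\in B_i}Z_{t+h}k(Z_t).
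\]
Let $N_1,\dots,N_q$ be further independent standard normal variables, included in $\F_0$, and put $Y_i=W_i(\chi)+N_i$ for $i\le q$. For a bounded continuous $u:\mathbb R^q\to\mathbb R$ and $\delta>0$, both chosen below, define $v$ and $\sigma$ by
\[
v=\sigma^{1+s}=1+\delta u(Y).
\]
Set $R_t=Z_t$ on $B_1\cup\dots\cup B_q$ and $R_t=\sigma Z_t$ on $B_{q+1}$. For small $\delta$, $\sigma\in[1/2,2]$.

\emph{Regularity.} Since $|Z_t|/2\le|R_t|\le2|Z_t|$, (A2) holds for every $r$. Lemma \ref{suff} gives (A3). Apply \eqref{convex} to the joint density of $(R,Y)$. The score in $x_t$ is $-Z_t/\sigma$ on $B_{q+1}$, and $-Z_t+N_i\partial_tW_i(\chi)$ on $B_i$ for $i\le q$. For both choices of $\chi$, $E\chi'(Z_1)^2+E\chi(Z_1)^2=O(T)$. So $E(\partial_tW_i(\chi))^2=O(1)$ and $\I(R)=O(T)$.

\emph{The limit.} The pairs $(W_i(\psi_s),W_i(\chi))$ are independent across $i$, and their summands are $h$-dependent martingale differences. They converge to a centered bivariate normal law with first variance one and positive covariance. For $s>-1/2$, this is the usual central limit theorem.

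For $s=-1/2$, replace $\psi_s(x)$ by $\psi^*(x)=\psi_s(x)\one\{|x|>1/(T\sqrt{\log T})\}$. This changes the sums with probability $o(1)$. Direct integration gives
\[
E\psi^*(Z_1)^2\sim\kappa^2,\qquad E\psi^*(Z_1)\chi(Z_1)\sim E\chi(Z_1)^2\sim\kappa^2/2.
\]
The fourth moments of $\psi^*(Z_1)$ and $\chi(Z_1)$ are $O(T\sqrt{\log T})=o(T\kappa^4)$. Lyapunov's condition therefore holds, and the central limit theorem for $h$-dependent arrays applies.

Write $\xi_1,\dots,\xi_{q+1}$ for the i.i.d.\ standard normal limits of $W_i(\psi_s)$, and keep the letters $Y,v$ for the limits of $Y,v$. The pairs $(\xi_i,Y_i)$, $i\le q$, are i.i.d.\ Gaussian with correlation $\rho>0$ and are independent of $\xi_{q+1}$.

The $h$ terms that straddle $B_q$ and $B_{q+1}$ are $O_p(1)$. By \eqref{center}, centering contributes $o_p(T^{1/2})$, because $\bar R_j=O_p(T^{-1/2})$ and $\bar\psi_j=o_p(1)$. Apply the law of large numbers to the denominators. After multiplication by a common deterministic factor, $X$ converges in law to
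\[
\Big(\xi_1,\dots,\xi_{q-1},\frac{\xi_q+v\xi_{q+1}}{\sqrt2\,d(v)}\Big).
\]
Here $d=1$ for the covariances, $d=(1+v)/2$ for the slopes, and $d=\frac12\sqrt{(1+\sigma^2)(1+\sigma^{2s})}$ for the correlations. In every case $d(1)=1$ and $d_1:=d'(1)\in\{0,1/2\}$. The limit has a density, so the rejection probabilities converge to some $p(\delta)$, and $p(0)=\tilde\alpha$.

\emph{Choice of $u$.} Fix $(\xi_1,\dots,\xi_q)=z$ and $v$. The last coordinate of the limit is then normal. Differentiating its density shows that, for $v$ near one, the conditional rejection probability has a $v$-derivative bounded by $C(1+|z_q|)$. At $v=1$ the derivative is
\[
D(z)=E\Big[\one\Big\{\Big|t\Big(z_1,\dots,z_{q-1},\frac{z_q+\xi_{q+1}}{\sqrt2}\Big)\Big|>\cv\Big\}\big((1-d_1)(\xi_{q+1}^2-1)-d_1z_q\xi_{q+1}\big)\Big].
\]
By dominated convergence,
\[
p(\delta)=\tilde\alpha+\delta E[u(Y)D(\xi_1,\dots,\xi_q)]+o(\delta).
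\]

We claim that $D<0$ on an open set. Let $z^0$ range over a small neighborhood of $(1,\dots,1)$. The set $\{y:|t(z^0_1,\dots,z^0_{q-1},y)|>\cv\}$ contains an interval around 1. It is uniformly bounded, since $|t|\to1<\cv$ as $|y|\to\infty$. Take $z=\lambda z^0$ with $\lambda>0$ small. By scale invariance, the event in $D(z)$ has positive probability and forces $|\xi_{q+1}|\le C\lambda$. The last factor in $D(z)$ is then negative, which proves the claim.

Conditional expectation given $Y$ multiplies the Hermite coefficients of degree $k$ of $D$ by $\rho^k\ne0$. Hence $E[D(\xi_1,\dots,\xi_q)\mid Y]$ is a nonzero element of $L^2$. So some bounded continuous $u$ has $E[u(Y)D(\xi_1,\dots,\xi_q)]>0$. Then $p(\delta)>\tilde\alpha$ for small $\delta>0$. $\square$

The remaining statements use the following construction.

\begin{lemma}\label{crash}
Let $1<r\le2$, $\phi=O(T^{-(1-1/r)})$ and $0<\delta<1$. The sequence \eqref{gar} is 2-regular, with an absolute constant $K$ for large $T$. There is an $r$-regular sequence of martingale differences, with $\I(R)=O(T)$ and $\sum_tE|R_t|^r=O(T)$, whose total variation distance from \eqref{gar} is at most $\delta$.
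\end{lemma}

{\bf Proof:} We may assume $|\phi|\le1/2$. In \eqref{gar}, $\I(R)\le2T$, the variance of $R_t$ lies in $[1,4/3]$, and $e_{t+h}=Z_{t+h}$ is independent of $R_t$. This gives (A1) and (A2), and Lemma \ref{suff} gives (A3).

Put $p=\delta/T$. Let $\tau$ be independent of $(Z_t)$, with $P(\tau=t)=p(1-p)^{t-1}$ for $t\ge1$. Define
\[
R_t=\begin{cases}\phi R_{t-h}+Z_t,&t<\tau,\\-(1-p)p^{-1}\phi R_{t-h}+p^{-1/r}Z_t,&t=\tau,\\Z_t,&t>\tau.\end{cases}
\]
These are martingale differences for $\F_t=\sigma(Z_i,\one\{\tau=i\}:i\le t)$. They agree with \eqref{gar} unless $\tau\le T$, which has probability at most $\delta$. Note that $|\phi|/p\le Cp^{-1/r}$.

Given $\tau$, the vector $(Z_t)_{t\le T}$ equals $MR$, where the triangular matrix $M$ has at most two nonzero entries in each row, all bounded. The conditional Fisher information is ${\rm tr}(M'M)\le CT$. So $\I(R)=O(T)$ by \eqref{convex}.

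Given $\tau$, each $R_t$ is centered normal with variance at least one, and at most $4/3$ if $t<\tau$. It follows that
\[
E\big[(1+|R_{t+h}|^r)\one\{|R_t|\le x\}\mid\tau\big]\le Cx\big(1+p^{-1}\one\{\tau=t+h\}\big).
\]
Since $P(\tau=t+h)\le p$, (A2) holds. In the same way, $E|R_t|^r\le C$. Lemma \ref{suff}, with $\tau$ included in $\mathcal H_0$ and $b_t=1$, gives (A3). $\square$

{\bf Proof of Theorem \ref{power}:} By Theorem \ref{stable} and Lemma \ref{count}, $S_j/Q_j=O_p(T^{1/a-1})=O_p(T^{-(1+s)})$. If $T^{1+s}|\phi|\to\infty$, then $\hat\phi_j/\phi\to_p1$ for all $j$, so the $t$-statistic diverges. This proves (a). For (b), Lemma \ref{crash} bounds the limit superior of the power by $\tilde\alpha+\delta$, and $\delta$ is arbitrary. $\square$

{\bf Proof of Theorem \ref{fail}(b):} Consider \eqref{gar} with $\phi=cT^{-(1+s)}$. Apply Theorem \ref{stable} with moment order 2. The constant in \eqref{lam} does not depend on $c$, and $Q_j/n\to_pE|Z_1|^{1+s}$. Hence the variables
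\[
T^{1+s}\hat\phi_j-c=T^{1+s}S_j/Q_j
\]
are asymptotically tight, with bounds that do not depend on $c$. For large $c$, the test based on $\hat\phi_j$ therefore rejects with probability at least $1-\delta/2$ for large $T$.

The same holds for $\tilde\gamma_j=(Q_j/n)\hat\phi_j$. It also holds for $\hat\gamma_j$: the group sums of $R_t$ are $O_p(T^{1/2})$ and those of $|\psi_s(R_t)|$ are $O_p(T)$, so $\hat\gamma_j-\tilde\gamma_j=O_p(T^{-1/2})=o_p(T^{-(1+s)})$. Since $1+s\ge1-1/r$, Lemma \ref{crash} provides an $r$-regular null sequence within total variation distance $\delta/2$. $\square$

\section{Proofs for Section \ref{sec4}}

Changing $\omega$ rescales all returns and leaves $\hat\phi_j$ and $S_j/V_j$ unchanged. We may therefore choose $\omega$ as a function of the other parameters. In this section, constants do not depend on the point of $\Theta(\zeta_0)$.

\begin{lemma}\label{norm}
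Let $0<\theta<\theta_0=\zeta_0/2$. One can choose $\omega\in(0,1]$ so that, throughout $\Theta(\zeta_0)$,
\[
\alpha_\pm\le C(1-\beta),\quad E\sigma_t^{-2}\le1,\quad E\sigma_t^{2\theta}\le C,\quad\sigma_{t+h}\ge2^{-h/2}\min(1,\sigma_t).
\]
\end{lemma}

{\bf Proof:} Write $A=A(Z)$. Since $\theta_0\le1$, concavity gives
\[
1\ge EA^{\theta_0}\ge\beta+(1-\beta)E\Big(\frac{\alpha(Z)Z^2}{1-\beta}\Big)^{\theta_0}.
\]
As $Z$ takes both signs, the first bound follows.

Either $A$ is nondegenerate or $A=\beta<1$, so $EA^\theta<1$. Thus the stationary solution exists and $E\sigma_t^{2\theta}<\infty$. Using $1-(1-y)^\theta\le y$ on $[0,1]$, stationarity and Jensen's inequality,
\begin{equation}\label{mom}
(1-EA^\theta)E\sigma_t^{2\theta}=E\big[\sigma_{t+1}^{2\theta}-(\sigma_{t+1}^2-\omega)^\theta\big]\le\omega E\sigma_t^{2\theta-2}\le\omega(E\sigma_t^{-2})^{1-\theta}.
\end{equation}

If $\beta\le1/2$, take $\omega=1$, so that $\sigma_t\ge1$. The admissible $(\alpha_+,\alpha_-,\beta)$ with $\beta\le1/2$ form a compact set, on which $EA^\theta$ is continuous and less than one. So \eqref{mom} bounds $E\sigma_t^{2\theta}$.

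If $\beta>1/2$, then $\sigma_{t+h}^2\ge2^{-h}\sigma_t^2$. Take $\omega=-E\log A\in(0,\log2]$. Since $\log\sigma_t^2$ is integrable and stationary,
\[
\omega=-E\log A=-E\log(1-\omega/\sigma_{t+1}^2)\ge\omega E\sigma_t^{-2}.
\]
Hence $E\sigma_t^{-2}\le1$. Put $k_\theta(y)=(e^{\theta y}-1)/\theta-y\ge0$. The ratio $k_\theta/k_{\theta_0}$ extends continuously to $[-\log2,\infty)$, is less than one there, and tends to zero at infinity. Its supremum $\varrho$ is thus less than one. The condition $EA^{\theta_0}\le1$ reads $Ek_{\theta_0}(\log A)\le\omega$. Therefore
\[
1-EA^\theta=\theta\big(\omega-Ek_\theta(\log A)\big)\ge\theta(1-\varrho)\omega,
\]
and \eqref{mom} gives $E\sigma_t^{2\theta}\le1/(\theta(1-\varrho))$. $\square$

\begin{lemma}\label{greg}
Let $1<r\le r_0$ and $r<1+\zeta_0$. With $\omega$ as in Lemma \ref{norm}, every sequence of parameters in $\Theta(\zeta_0)$ gives an $r$-regular sequence with $\I(R)=O(T)$.
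\end{lemma}

{\bf Proof:} Use Lemma \ref{norm} with $\theta=(r-1)/2$, and let $\F_t=\sigma(Z_i:i\le t)$. Put $l=g'/g$. By \eqref{innov} and the Cauchy--Schwarz inequality, $(1+|z|^r)g'(z)$ is integrable; here we use $2r-2\le r$. Hence $(1+|z|^r)g(z)$ is bounded, and integration by parts gives $El(Z)=E[1+Zl(Z)]=0$.

\emph{(A1).} Given $\F_0$, the vector $(e_1,\dots,e_T)$ has density $\prod_t\sigma_t^{-1}g(e_t/\sigma_t)$. Its score in the $t$th coordinate is
\[
\frac{l(Z_t)}{\sigma_t}-\sum_{k=t+1}^T\big(1+Z_kl(Z_k)\big)\frac{\beta^{k-t-1}\alpha(e_t)e_t}{\sigma_k^2}.
\]
Since $\sigma_k^2\ge\beta^{k-t-1}\alpha(e_t)e_t^2$, the square of the last fraction is at most $\beta^{k-t-1}\max(\alpha_+,\alpha_-)\sigma_k^{-2}$. The terms are martingale differences. So the second moment of the score is at most
\[
C\Big(1+\frac{\max(\alpha_+,\alpha_-)}{1-\beta}\Big)E\sigma_t^{-2}\le C.
\]
Given $\F_0$, the map $R\mapsto e$ is affine, with determinant one and linear part of norm at most 2. By \eqref{convex}, $\I(R)\le CT$.

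\emph{(A2).} Iterating \eqref{garch} gives
\begin{equation}\label{growth}
e_{t+h}^2\le C(1+\sigma_t^2)\prod_{k=0}^h(1+Z_{t+k}^2).
\end{equation}
The event $|R_t|\le x$ confines $Z_t$ to an $\F_{t-1}$-measurable interval of length $2x/\sigma_t$. Since $(1+|z|^r)g(z)$ is bounded,
\[
E\big[(1+|e_{t+h}|^r)\one\{|R_t|\le x\}\big]\le CxE(\sigma_t^{-1}+\sigma_t^{r-1})\le Cx.
\]

\emph{(A3).} We have $E|R_t|^{r-1}\le E|e_t|^{r-1}/(1-\bar\phi^{\,r-1})\le C$. So Lemma \ref{suff} applies with $m_t=\phi R_{t-h}$ and $b_t=2^{-h/2}\min(1,\sigma_t)$. $\square$

{\bf Proof of Theorem \ref{unif}:} Choose $r$ with $-1/s<r<\min(r_0,1+\zeta_0)$. By Lemma \ref{greg}, Theorems \ref{valid}(b) and \ref{power}(a) apply along every sequence of parameters. This is equivalent to the uniform statements. $\square$

{\bf Proof of Theorem \ref{half}:} Take any sequence of parameters, normalized as in Lemma \ref{norm} with $\theta=1/2$. By Lemma \ref{greg}, it is 2-regular. Put $d_t=e_{t+h}\psi_{-1/2}(R_t)$ and $c_t=-\phi R_{t-h}/\sigma_t$. By \eqref{growth},
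\begin{equation}\label{dbound}
d_t^2\le\Xi_t\frac{1+Z_t^2}{|Z_t-c_t|},\qquad\Xi_t=C(\sigma_t^{-1}+\sigma_t)\prod_{k=1}^h(1+Z_{t+k}^2).
\end{equation}
The pair $(\Xi_t,c_t)$ is independent of $Z_t$, and $E\Xi_t\le C$.

\emph{The rate.} With probability $1-O(1/T)$, we have $|Z_t-c_t|>T^{-2}$ for all $t\le T$. The function $(1+z^2)g(z)$ is bounded and integrable. So the martingale differences $d_t\one\{|Z_t-c_t|>T^{-2}\}$ have variances at most $C\log T$. Thus $S_j=O_p(\sqrt{T\log T})$, and Lemma \ref{count} gives the rate.

Now let the parameters lie in $\Theta_0$. Then $c_t=0$ and $V_j^2=\sum_{J_j}d_t^2$.

\emph{Size of the terms.} Since $P(|Z|^{-1}+|Z|>y)\le C/y$, \eqref{dbound} gives $P(d_t^2>y)\le C/y$. Hence $\max_td_t^2=O_p(T)$. On the other hand, on $\Omega_T$,
\[
V_j^2\ge\frac1{4L^2\epsilon}\sum_{t\in\mathcal N_j(L)}\frac1{|U_t|}.
\]
The $U_t$ are independent of $\mathcal N_j(L)$, and $E|U_t|^{-1}=\infty$. Lemma \ref{count} and the law of large numbers give $V_j^2/T\to_p\infty$.

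\emph{Extracting symmetric signs.} Attach marks $M_t\in\{0,1\}$ so that the pairs $(Z_t,M_t)$ are i.i.d.\ and
\[
P(M_t=1\mid Z_t=z)=\min\{g(z),g(-z)\}/g(z).
\]
Since $g$ is $C^1$, \eqref{dbound} gives
\[
E[d_t^2(1-M_t)]\le C\int(|z|^{-1}+|z|)\big(g(z)-g(-z)\big)^+dz<\infty.
\]
Let $S_j'=\sum_{J_j}M_td_t$ and $V_j'^2=\sum_{J_j}M_td_t^2$. The terms $d_t(1-M_t)$ are martingale differences, so
\[
S_j-S_j'=O_p(\sqrt T),\qquad V_j^2-V_j'^2=O_p(T).
\]
Consequently $V_j'/V_j\to_p1$, $(S_j-S_j')/V_j'\to_p0$ and $\max_t|d_t|/V_j'\to_p0$.

Let $\G'$ be generated by $\sigma_1$, by $|Z_t|$ and $M_t$ for $1\le t\le T$, and by the signs of those $Z_t$ with $M_t=0$. As $\alpha_+=\alpha_-$ and $\phi=0$, all $|R_t|$ are $\G'$-measurable. So are $|d_t|$, $V_j'$ and $Q_j$. Given $\G'$, the signs of the marked $Z_t$ are i.i.d.\ and symmetric. Revealing them in decreasing order of $t$ shows that the same holds for the products $\sign(Z_tZ_{t+h})=\sign(d_t)$ over marked $t\le T-h$.

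Given $\G'$, the ratios $S_j'/V_j'$ are therefore independent normalized sums of symmetric signs. By the Berry--Esseen inequality, their conditional distribution functions are uniformly within $C\max_t|d_t|/V_j'\to_p0$ of $\Phi$. A conditional quantile coupling gives i.i.d.\ standard normal $\eta_j$, independent of $\G'$, with
\[
S_j=V_j'\big(\eta_j+o_p(1)\big).
\]
This proves the Gaussian limit. Lemma \ref{tlemma} with $v_j=V_j'/Q_j$ proves the bound on size. $\square$

\end{document}
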